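# Optimal profit and average-case hardness of random multi-dimensional knapsack problems with linearly many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized multi-dimensional knapsack problem (GMDKP) asks for the most profitable selection from $N$ item types, with boundedly many copies of each, under $K$ weight constraints. Nakamura, Takahashi and Kabashima studied a Gaussian ensemble with $K=\alpha N$ by the replica method. For random profits they obtained the leading order of the optimal profit, conjectured a correction of order $\sqrt N$, and suggested that the optimum is hard to find. We treat both questions rigorously, for all fixed parameters with positive variances and binding capacity. The results are as follows. (1) The correction is $-c_*\sqrt{N\log N}$ with an explicit $c_*>0$, followed by a Gaussian term of order $\sqrt N$. The conjectured scaling is therefore false. (2) With high probability, a polynomial-time algorithm comes within $N^{1/4+o(1)}$ of the optimal profit, and the optimum can be found in time $\exp(N^{1/2+o(1)})$. (3) Finding the optimum, even with inverse polynomial probability and additive error $(\log N)^{-200}$, is at least as hard as Learning With Errors (LWE) in dimension $N^{1/2-o(1)}$. A polynomial-time algorithm would thus give polynomial-time quantum approximation algorithms for worst-case lattice problems. If LWE requires nearly exponential time, the exponent $1/2$ in (2) is optimal.

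## 1. Introduction

Statistical mechanics often predicts that typical instances of an optimization problem are hard, on the evidence of replica symmetry breaking. Such predictions can rarely be derived from the hardness of a worst-case problem. This paper gives such a derivation for the GMDKP,

$$
\text{maximize }\ \sum_{i=1}^N v_ix_i\quad\text{subject to}\quad \sum_{i=1}^N w_{\mu i}x_i\le CN\ \ (\mu=1,\dots,K),\qquad x_i\in\{0,1,\dots,h\}.
$$

Here $v_i$ and $w_{\mu i}$ are the profit and the weights of item type $i$. Following earlier replica studies [2, 3], Nakamura, Takahashi and Kabashima [1] took these to be independent Gaussians with positive means and let $K/N\to\alpha$. When the profits have positive variance, their work leaves two questions open.

The first concerns the optimal profit. Greedy packing attains its leading term $N\mathcal U$ and misses it by a term of order $\sqrt{N\log N}$. The replica symmetric solution is unstable in the range where the next term was sought, and [1] conjectured that the true optimum misses $N\mathcal U$ by only $O(\sqrt N)$. Rigorous work on random integer programs bounds the gap between the optimum and the linear relaxation [4, 5, 6]. Those bounds require $K$ to be much smaller than $N$.

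The second concerns the cost of finding the optimum, which [1] expected to be high. For fixed $K$, related random ensembles can be solved in polynomial time with good probability [4, 7]. In the other direction, Vafa and Vaikuntanathan [8] reduced worst-case lattice problems to number partitioning and to the symmetric binary perceptron. Their perceptron result needs polynomially more variables than constraints, so that every constraint is met with an error far smaller than one matrix entry. They list the proportional regime and one-sided constraints as open problems. Lattice hardness is also known for specially constructed integer programs [9]. We know of no previous reduction from a worst-case problem to a random integer program with independent entries and linearly many constraints.

We show that the first expectation of [1] is false and that the second follows from the hardness of LWE. Only $N^{1/2+o(1)}$ of the constraints are close to binding at the optimum. This leads to the expansion of the optimal profit (Theorem 1) and to the algorithms (Theorem 3).

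The main result is the hardness theorem (Theorem 4). Our bound on the integrality gap is polylogarithmic, so it does not supply the precision used in [8]. We use a consequence of optimality instead. Tightening a constraint that a solution continues to satisfy can only remove its competitors. As a result, the slacks of the best solutions have a *sharp edge* at zero: none is negative, and many are far smaller than a single weight (Theorem 2). A sharp edge produces a large Fourier coefficient at a high frequency. Under LWE, Gaussian weights are indistinguishable from weights for which this coefficient is small for all packings outside an easily recognized exceptional set.

Section 2 defines the ensemble. Section 3 analyzes the optimal solution. Section 4 gives the algorithms and the reduction, and Section 5 is a summary. Three lemmas are proved in the appendices.

## 2. Problem setup

Fix positive constants $\alpha,C,V,W,\sigma_V,\sigma_W$ and an integer $h\ge1$, called $x^{\max}$ in [1]. All results concern the following ensemble.

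- There are $K=\lfloor\alpha N\rfloor$ constraints, each of capacity $CN$.
- The variables $v_i\sim\mathcal N(V,\sigma_V^2)$ and $\xi_{\mu i}\sim\mathcal N(0,\sigma_W^2)$ are independent, and $w_{\mu i}=W+\xi_{\mu i}$.
- The capacity is binding: $C<hW$ and $\theta:=V+\sigma_VA>0$. Here $H(A)=C/(hW)$, and $H$ is the standard Gaussian tail function.

The last condition says that the knapsack cannot hold all items of positive profit. It holds when $C<hW$ and $\sigma_V\ll V$.

A *packing* is a vector $x\in\{0,\dots,h\}^N$. We write $w_\mu,\xi_\mu$ for rows and $w^i,\xi^i$ for columns. The *slack* of row $\mu$ is $s_\mu(x)=CN-w_\mu\cdot x$. The optimal profit is $U_{\rm opt}$. A feasible packing is *$\Delta$-optimal* if $v\cdot x\ge U_{\rm opt}-\Delta$.

Throughout, $L=\log N$ and $N$ is large. Implied constants depend only on the fixed parameters, and $\tilde O$ hides powers of $L$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$. We use standard concentration inequalities [10] and do not optimize powers of $L$.

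For algorithmic statements the parameters are rational, and each input is given to $N^2$ binary places. By a union bound over packings, w.o.p. this truncation changes neither the feasible set nor the order of the profits. The estimates below tolerate it, and we suppress it.

**The reference packing.** Let $x^0_i=h\mathbf 1\{v_i>\theta\}$. For a capacity $b$, put

$$
U_0(b)=\frac{\theta b}{W}+h\sum_i(v_i-\theta)_+,\qquad U_0=U_0(CN).
$$

For $x\in[0,h]^N$ and $y=b-W\|x\|_1$,

$$
v\cdot x=U_0(b)-\frac{\theta y}{W}-\sum_i|v_i-\theta|\,|x_i-x_i^0|,\qquad b-w_\mu\cdot x=y-\xi_\mu\cdot x. \tag{1}
$$

Given $v$, the variables $u_\mu=\xi_\mu\cdot x^0$ are independent $\mathcal N(0,\sigma^2)$, where $\sigma=\sigma_W\|x^0\|_2$. Define

$$
\kappa=\frac{\sigma\log L}{\sqrt L},\qquad y_j=\sigma\sqrt L-j\kappa,\qquad I_j=\{\mu:u_\mu\ge y_j\},\qquad m=\lceil\sqrt N L^{10}\rceil .
$$

Gaussian tail estimates and Chernoff bounds give the following facts w.o.p.

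- **(F1)** All $|v_i|$, $|w_{\mu i}|$ and $|u_\mu|/\sigma$ are at most $L$. Also $\|v\|_1=O(N)$ and $\|\xi\|_{\rm op}=O(\sqrt N)$.
- **(F2)** For all $N^{-1/3}\le\eta\le1$, each of $(\theta,\theta+\eta]$ and $[\theta-\eta,\theta)$ contains $\Theta(\eta N)$ profits. There are $\Theta(N)$ profits below $\theta-1$.
- **(F3)** $\|x^0\|_1=CN/W+O(\sqrt NL)$, and hence $\sigma=\sigma_W\sqrt{hCN/W}+O(L)$.
- **(F4)** $|I_j|=\Theta(\sqrt NL^{j-1/2})$ for $j=0,\dots,10$, and $\sum_\mu(u_\mu-y_0)_+^2=O(N^{3/2}L^{-3/2})$.

## 3. Probabilistic analysis of the optimal solution

### 3.1. The optimal profit

Set

$$
\mathcal U=\frac{VC}{W}+h\sigma_V\frac{e^{-A^2/2}}{\sqrt{2\pi}},\qquad c_*=\frac{\theta\sigma_W}{W}\sqrt{\frac{hC}{W}} .
$$

Then $\mathbb E\,U_0=N\mathcal U$, which is the leading term found in [1]. Call a packing *greedy* if it is obtained by taking the $hN$ available items in decreasing order of profit and stopping at some point.

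**Theorem 1.** *W.o.p.,*

$$
U_{\rm opt}=U_0-c_*\sqrt{N\log N}+O\!\left(\sqrt{N/\log N}\,\log\log N\right).
$$

*Consequently, in distribution,*

$$
\frac{U_{\rm opt}-N\mathcal U+c_*\sqrt{N\log N}}{\sqrt N}\ \longrightarrow\ \mathcal N\big(0,\ h^2\,{\rm Var}[(v_1-\theta)_+]\big).
$$

*For each fixed $\delta>0$, w.o.p. every feasible greedy packing has profit at most $U_0-(\sqrt2-\delta)c_*\sqrt{N\log N}$.*

Let $U_{\rm LP}(b)$ be the optimum over $x\in[0,h]^N$ when every capacity equals $b$. By duality it is the minimum over $\lambda\in\mathbb R_+^K$ of

$$
D_b(\lambda)=b\|\lambda\|_1+h\sum_i(r_i)_+,\qquad r_i=v_i-\lambda\cdot w^i .
$$

For all such $\lambda$ and $x$,

$$
D_b(\lambda)-v\cdot x=\sum_\mu\lambda_\mu(b-w_\mu\cdot x)+\sum_i\big[(r_i)_+(h-x_i)+(-r_i)_+x_i\big]. \tag{2}
$$

In the next two lemmas, proved in Appendix A, $b$ is deterministic and $|b-CN|\le N^{2/3}$.

**Lemma 1.** *W.o.p., $U_{\rm LP}(b)=U_0(b)-\theta y_0/W+O(\kappa)$, and every minimizer $\lambda$ of $D_b$ satisfies*

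$$
\big|W\|\lambda\|_1-\theta\big|+\|\lambda\|_2=O(N^{-1/4}\log L),\qquad \sum_{\mu\in I_8}\lambda_\mu\ge\frac{\theta}{3W}.
$$

**Lemma 2.** *W.o.p., every $x\in[0,h]^N$ that is feasible for capacity $b$ and satisfies $v\cdot x\ge U_{\rm LP}(b)-\sqrt N$ has at most $m$ rows with $b-w_\mu\cdot x\le\kappa$.*

The third lemma, proved in Appendix B, bounds the integrality gap.

**Lemma 3.** *W.o.p., $U_{\rm LP}(CN)-U_{\rm opt}\le L^{32}$.*

*Proof of Theorem 1.* The expansion follows from Lemmas 1 and 3 and (F3). The limit law is then the central limit theorem for $U_0$.

There are $hN+1$ greedy packings, and they depend only on $v$. By (1), it suffices to consider those with $y\le\sqrt NL$. They satisfy $\|x\|_2^2\ge h\|x\|_1-h^2$, so $\sigma_W\|x\|_2\ge(1-o(1))\sigma$. For fixed small $\delta'>0$, the maximum of $K$ independent standard Gaussians is below $\sqrt{(2-\delta')L}$ with probability at most $\exp(-N^{\delta'/3})$. Hence w.o.p. all the feasible ones have

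$$
y\ge\max_\mu\xi_\mu\cdot x\ge(1-o(1))\sigma\sqrt{(2-\delta')L}.
$$

Now apply (1). ∎

### 3.2. The sharp edge of the slacks

From now on, let $\Delta=L^{-200}$ and $\tau=L^{-52}$.

**Theorem 2.** *W.o.p., every $\Delta$-optimal packing $x$ has $s_\mu(x)<\tau$ for at least $\sqrt NL^{-87}$ rows $\mu\in I_8$.*

We first prove a statement of the same kind at a much coarser scale.

**Lemma 4.** *W.o.p., every $\Delta$-optimal packing $x$ has $s_\mu(x)\le L^{33}$ for at least $\sqrt N/L$ rows $\mu\in I_8$.*

*Proof.* Let $\lambda$ minimize $D_{CN}$. By (2) and Lemma 3, $\sum_\mu\lambda_\mu s_\mu(x)\le L^{32}+1$. So the rows with slack above $L^{33}$ have total $\lambda$-mass $o(1)$. By Lemma 1, the remaining rows of $I_8$ have mass at least $\theta/(4W)$. By Cauchy–Schwarz, their number is at least $(\theta/4W)^2/\|\lambda\|_2^2\ge\sqrt N/L$. ∎

Next we bound the number of near-optimal packings. The argument is a counting form of the isolation argument of Beier and Vöcking [11].

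**Lemma 5.** *Let $d=\lceil\sqrt NL^{-90}\rceil$ and $R=(N(h+1)^2)^d$. W.o.p., there are at most $R$ packings that are $\Delta$-optimal.*

*Proof.* Condition on the weights, which fixes the feasible set. By Natarajan's lemma [12, Lemma 29.4], a family of more than $R$ packings shatters some set $P$ of $d$ coordinates. This means that there are values $p_i\ne q_i$ for $i\in P$ such that every $z\in\prod_{i\in P}\{p_i,q_i\}$ is the restriction of a member of the family.

Fix $P$, these values, and the profits outside $P$. Let $F(z)$ be the maximum of $\sum_{i\notin P}v_ix_i$ over feasible $x$ with $x_P=z$. If the $\Delta$-optimal packings realize every pattern $z$, then $F(z)+v_P\cdot z$ varies by at most $\Delta$ over the patterns.

If both $v_P$ and $v_P'$ have this last property, then $(v_P-v'_P)\cdot z$ varies by at most $2\Delta$. Since $|p_i-q_i|\ge1$, it follows that $\|v_P-v_P'\|_1\le2\Delta$. Thus $v_P$ lies in a set of volume at most $(4\Delta)^d/d!$. The density of each $v_i$ is at most $1/\sigma_V$, so the failure probability is at most

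$$
\binom Nd(h+1)^{2d}\frac{(4\Delta/\sigma_V)^d}{d!}\le\big(O(N\Delta/d^2)\big)^d\le 2^{-d}.\qquad∎
$$

*Proof of Theorem 2.* Put $\varepsilon=L^{33}$, $M=\sqrt N/L$ and $p=\tau/(8\varepsilon)$. Condition on $v$. Almost surely, distinct packings have distinct profits. Let $F_x(w)$ be the indicator that $x$ is feasible and is among the $R$ most profitable feasible packings. Then $\sum_xF_x\le R$.

Fix a packing $x$ with $\|x\|_1\ge N/L^2$. Define two sets of possible values for a row $w_\mu$:

$$
\mathcal E=\Big\{0\le s_\mu(x)\le\varepsilon,\ \ u_\mu\ge y_8,\ \ \sum_i\xi_{\mu i}\le L\sqrt N\Big\},\qquad
\mathcal T=\{0\le s_\mu(x)<\tau,\ \ u_\mu\ge y_8\}.
$$

Cut $\mathcal E$ into at most $2\varepsilon/\tau$ slices $j\tau\le s_\mu(x)<(j+1)\tau$. On slice $j$, add $t=j\tau/\|x\|_1=\tilde O(1/N)$ to every entry of the row. This translation has three properties.

- It maps the slice into $\mathcal T$, because it lowers the slack by $j\tau$ and does not lower $u_\mu$.
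- It does not decrease $F_x$, because $x$ still satisfies the row and the feasible set can only shrink.
- It multiplies the Gaussian density by $\exp[-(t\sum_i\xi_{\mu i}+Nt^2/2)/\sigma_W^2]\ge1/2$.

Write $\mathbb E_\mu$ for expectation over row $\mu$ with the other rows fixed. Summing over the slices gives

$$
\mathbb E_\mu[F_x\mathbf 1_{\mathcal E}]\le\frac{4\varepsilon}{\tau}\,\mathbb E_\mu[F_x\mathbf 1_{\mathcal T}].
$$

So the positive function $\Psi=1+p\mathbf 1_{\mathcal E}-\frac12\mathbf 1_{\mathcal T}$ satisfies $\mathbb E_\mu[F_x\Psi(w_\mu)]\le\mathbb E_\mu F_x$. Applying this to one row after another yields

$$
\mathbb E\Big[F_x\prod_\mu\Psi(w_\mu)\Big]\le\mathbb E F_x.
$$

Let $n_{\mathcal E}(x)$ and $n_{\mathcal T}(x)$ count the rows that lie in the two sets. Since $\Psi\ge(1+p)^{\mathbf 1_{\mathcal E}}3^{-\mathbf 1_{\mathcal T}}$,

$$
\mathbb E\sum_{\|x\|_1\ge N/L^2}F_x\,(1+p)^{n_{\mathcal E}(x)}\,3^{-n_{\mathcal T}(x)}\le R. \tag{3}
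$$

A term with $F_x=1$, $n_{\mathcal E}(x)\ge M$ and $n_{\mathcal T}(x)\le pM/4$ is at least $e^{pM/2}$. Here $pM=\sqrt NL^{-86}/8$, whereas $\log R=O(\sqrt NL^{-89})$. By Markov's inequality, w.o.p. there is no such term.

Finally, w.o.p. every $\Delta$-optimal $x$ has the following properties. It has $\|x\|_1\ge v\cdot x/L\ge N/L^2$, by (F1) and Theorem 1. It has $F_x=1$, by Lemma 5. It has $n_{\mathcal E}(x)\ge M$, by Lemma 4 and because all row sums of $\xi$ are at most $L\sqrt N$. Therefore $n_{\mathcal T}(x)>pM/4\ge\sqrt NL^{-87}$. ∎

## 4. Search algorithms

### 4.1. Achieving sub-leading order optimality by linear programming

By Theorem 1, greedy packing falls short of the optimum by at least $(\sqrt2-1-o(1))c_*\sqrt{N\log N}$. Randomized rounding [13] does much better. The exact algorithm below enumerates items of small reduced profit, as in [4, 7].

**Theorem 3.** *(a) A randomized polynomial-time algorithm finds an $O(N^{1/4}L^8)$-optimal packing w.o.p.*

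*(b) An algorithm with running time $\exp(\tilde O(\sqrt N))$ finds the optimal packing w.o.p.*

*Proof.* (a) Compute an optimal vertex of the relaxation with capacity $b=CN-N^{1/4}L^8$. By Lemma 2, at most $m$ rows are tight, so at most $m$ coordinates are fractional. Round each to an adjacent integer, independently and without bias.

By (F1) and Hoeffding's inequality, w.o.p. the profit and all total weights change by at most $L^2\sqrt m=O(N^{1/4}L^7)$. The result is therefore feasible for capacity $CN$. Scaling an optimal fractional solution shows that

$$
U_{\rm LP}(b)\ge \frac{b}{CN}U_{\rm LP}(CN)\ge U_{\rm opt}-O(N^{1/4}L^8).
$$

(b) Compute optimal primal and dual solutions $x^*,\lambda$ for capacity $CN$. By Lemmas 1 and 2 and complementary slackness, $\|\lambda\|_1\le L$ and $\lambda$ has at most $m$ nonzero entries.

We claim that w.o.p. every vector $\lambda$ of this kind has $|r_i|\le N^{-1/2}$ for at most $mL^2$ indices. Rounding its entries down to multiples of $N^{-2}$ changes each $r_i$ by less than $N^{-1/2}$ and leaves $e^{O(mL)}$ possibilities. For each possibility, the number of $i$ with $|r_i|\le2N^{-1/2}$ is binomial with mean $O(\sqrt N)$. It exceeds $mL^2$ with probability at most $e^{-mL^2}$, which proves the claim.

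By (2) and Lemma 3, the optimal packing differs from $x^*$ in at most $\sqrt NL^{32}$ coordinates with $|r_i|>N^{-1/2}$. It thus differs from $x^*$ in at most $2\sqrt NL^{32}$ coordinates altogether. Enumerate all such packings and return the best feasible one. ∎

### 4.2. Hardness of finding the optimal solution

For a dimension $\ell$, fix a prime $q\in[\ell^4,2\ell^4]$. The problem ${\rm LWE}_\ell$ is to distinguish polynomially many samples

$$
\big(\mathbf a_i,\ \langle\mathbf a_i,\mathbf c\rangle/q+e_i \bmod 1\big)
$$

from uniform samples in $\mathbb Z_q^\ell\times[0,1)$. The $\mathbf a_i$ and the secret $\mathbf c$ are uniform in $\mathbb Z_q^\ell$, and the $e_i$ are centered Gaussians of standard deviation $\ell^{-3}$. All are independent.

We use the following theorem [14, 15]. If ${\rm LWE}_\ell$ can be solved in polynomial time with inverse polynomial advantage, then polynomial-time quantum algorithms approximate the decision shortest vector problem (GapSVP) and the shortest independent vectors problem (SIVP) within a factor $\tilde O(\ell^4)$ on *every* $\ell$-dimensional lattice.

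**Theorem 4.** *Let $c>0$ be fixed. Suppose that, for all large $N$, a randomized algorithm runs in time $T(N)$ and returns a $(\log N)^{-200}$-optimal packing with probability at least $N^{-c}$. Then ${\rm LWE}_\ell$ can be solved with inverse polynomial advantage in time $T(N)+N^{O(1)}$, where $N=\lceil\ell^2(\log\ell)^{400}\rceil$.*

**Corollary.** *No such algorithm runs in polynomial time unless GapSVP and SIVP can be approximated within $\tilde O(\ell^4)$ in quantum polynomial time. Suppose, moreover, that for every $\delta>0$ no algorithm solves ${\rm LWE}_\ell$ with inverse polynomial advantage in time $\exp(\ell^{1-\delta})$. Then no algorithm as in Theorem 4 runs in time $\exp(N^{1/2-\delta})$ for any $\delta>0$, so the exponent in Theorem 3(b) is optimal.*

Two ingredients of the proof are known. One replaces a uniform matrix by a noisy low-rank one, the lossy mode of LWE [16]. The other lifts uniform residues to Gaussian entries, as in [8].

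*Proof of Theorem 4.* Note that $\ell\le\sqrt NL^{-199}$ and $\ell^{-3}=\tilde O(N^{-3/2})$. Put $\Omega=L^3$, $\gamma=L^{-2}$ and $S_0=\sqrt NL^{-88}$.

**Step 1: a sharp edge has high frequencies.** Consider the tent function and its Fourier representation,

$$
\chi(s)=\Big(1-\frac{|s|}{2\tau}\Big)_+=\int e^{\mathrm i\omega s}\nu(\omega)\,d\omega,\qquad \nu(\omega)=\frac\tau\pi\Big(\frac{\sin\tau\omega}{\tau\omega}\Big)^2 .
$$

The function $\nu$ is a probability density. Let $(s_\mu)_{\mu\in I}$ be at most $m$ nonnegative numbers, of which at least $\sqrt NL^{-87}$ are below $\tau$. Put $S(\omega)=\sum_{\mu\in I}e^{\mathrm i\omega s_\mu}$. We claim that

$$
\mathbb P_{\omega\sim\nu}\big(\Omega\le|\omega|\le N,\ \ |S(\omega)|\ge S_0\big)\ge L^{-98}. \tag{4}
$$

Nonnegativity gives $\chi(s_\mu+2\tau)=0$. Hence

$$
\tfrac12\sqrt NL^{-87}\le\sum_{\mu\in I}\big[\chi(s_\mu)-\chi(s_\mu+2\tau)\big]=\int S(\omega)\,(1-e^{2\mathrm i\tau\omega})\,\nu(\omega)\,d\omega .
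$$

Since $|1-e^{2\mathrm i\tau\omega}|\le2\tau|\omega|$ and $\nu\le\tau/\pi$, the range $|\omega|<\Omega$ contributes at most $2m\tau^2\Omega^2=O(\sqrt NL^{-88})$ in absolute value. The range $|\omega|>N$ contributes $O(m/(\tau N))=o(1)$. Therefore

$$
\int_{\Omega\le|\omega|\le N}|S(\omega)|\,\nu(\omega)\,d\omega\ge\tfrac15\sqrt NL^{-87}.
$$

Together with $|S|\le m$, this proves (4).

**Step 2: the test.** The input consists of uniform vectors $\mathbf a_1,\dots,\mathbf a_N$ and a matrix $\beta\in[0,1)^{K\times N}$. In the *uniform case*, $\beta$ is uniform and independent of the $\mathbf a_i$. In the *LWE case*,

$$
\beta_{\mu i}=\langle\mathbf a_i,\mathbf c_\mu\rangle/q+e_{\mu i}\bmod 1,
$$

with independent secrets $\mathbf c_\mu$ and errors $e_{\mu i}$. A hybrid argument over the rows turns a test for these two cases into one for ${\rm LWE}_\ell$, and divides the advantage by $K$. The test is as follows.

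1. Draw $\omega\sim\nu$. Reject unless $\Omega\le|\omega|\le N$.
2. Draw the profits $v$ and independent entries $\tilde w_{\mu i}\sim\mathcal N(W,\sigma_W^2-\gamma^2)$. Set $I=\{\mu:\sum_i(\tilde w_{\mu i}-W)x_i^0\ge y_9\}$. Reject if $|I|>m$.
3. Set $w_{\mu i}=\tilde w_{\mu i}+\Xi_{\mu i}$. The $\Xi_{\mu i}$ are drawn independently from $\mathcal N(0,\gamma^2)$ conditioned on
$$
\omega w_{\mu i}\equiv2\pi\beta_{\mu i}\pmod{2\pi}. \tag{5}
$$
4. Run the algorithm on $(v,w)$ for time $T(N)$. Reject unless it returns a packing $x$.
5. Accept if $\mathbf z:=\sum_ix_i\mathbf a_i\ne0$ in $\mathbb Z_q^\ell$ and $\big|\sum_{\mu\in I}e^{\mathrm i\omega s_\mu(x)}\big|\ge S_0$. Otherwise reject.

The conditional law in item 3 is a one-dimensional discrete Gaussian on a coset of $(2\pi/\omega)\mathbb Z$. All sampling can be done in polynomial time to the required precision, with negligible error.

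**Step 3: the uniform case.** Suppose $\Xi_{\mu i}$ were an unconditioned Gaussian. Given $\tilde w$ and $\omega$, Fourier expansion shows that the density of $\omega w_{\mu i}/2\pi \bmod 1$ would differ from $1$ by at most

$$
2\sum_{j\ge1}e^{-j^2\gamma^2\omega^2/2}\le3e^{-L^2/2}.
$$

Up to total variation distance $N^{-\omega(1)}$, we may therefore take $\Xi$ to be an unconditioned Gaussian matrix, independent of $v,\tilde w,\omega$ and the $\mathbf a_i$. Then $(v,w)$ has the law of Section 2, and $(v,w,I,x)$ is independent of $\omega$ and the $\mathbf a_i$.

W.o.p. every row satisfies $|\Xi_\mu\cdot x^0|\le\gamma L\|x^0\|_2\le\kappa$. This gives $I_8\subseteq I\subseteq I_{10}$, so $|I|\le m$. By Theorem 2, with probability at least $N^{-c}-N^{-\omega(1)}$ the output $x$ is nonzero and its slacks on $I$ satisfy the hypotheses of Step 1. For nonzero $x$ we have $\mathbb P(\mathbf z=0)=q^{-\ell}$, since $h<q$. By (4), the test accepts with probability at least $N^{-c}L^{-98}-N^{-\omega(1)}$.

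**Step 4: the LWE case.** Here we assume nothing about the behavior of the algorithm. Since $x$ is integral, (5) gives

$$
\Big|\sum_{\mu\in I}e^{\mathrm i\omega s_\mu(x)}\Big|=\Big|\sum_{\mu\in I}\exp\Big(2\pi\mathrm i\Big[\frac{\langle\mathbf z,\mathbf c_\mu\rangle}{q}+\sum_ie_{\mu i}x_i\Big]\Big)\Big| .
$$

W.o.p. all $|e_{\mu i}|\le L\ell^{-3}$. Deleting the error terms then changes the sum by at most $2\pi mhNL\ell^{-3}=\tilde O(1)$, simultaneously for all packings. On this event, acceptance requires

$$
\Big|\sum_{\mu\in I}e^{2\pi\mathrm i\langle\mathbf z,\mathbf c_\mu\rangle/q}\Big|\ge S_0/2\quad\text{for some }\mathbf z\in\mathbb Z_q^\ell\setminus\{0\}. \tag{6}
$$

The set $I$ depends only on $(v,\tilde w)$, so it is independent of the secrets. For fixed $I$ with $|I|\le m$ and fixed $\mathbf z\ne0$, the summands in (6) are independent, have modulus one, and have mean zero. By Hoeffding's inequality and a union bound, (6) has probability at most

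$$
4q^\ell\exp\Big(-\frac{S_0^2}{16m}\Big)=\exp\Big(O(\sqrt NL^{-198})-\Theta(\sqrt NL^{-186})\Big).
$$

The test thus accepts with probability $N^{-\omega(1)}$ in the LWE case. Comparison with Step 3 proves the theorem. ∎

## 5. Summary

We studied the Gaussian GMDKP with $K=\lfloor\alpha N\rfloor$, random profits and binding capacity. The conclusions are as follows.

- The optimal profit is $N\mathcal U-c_*\sqrt{N\log N}$ plus an asymptotically Gaussian term of order $\sqrt N$.
- Greedy packing misses the second term, while rounding the relaxation comes within $\tilde O(N^{1/4})$ of the optimum.
- Exact optimization is LWE-hard. It can be done in time $\exp(\tilde O(\sqrt N))$, and the exponent $1/2$ is optimal if LWE requires nearly exponential time.

These results are asymptotic, and their powers of $\log N$ are too crude to describe the small instances simulated in [1]. The complexity of additive errors between $(\log N)^{-200}$ and $N^{1/4}$ remains open. The reduction also does not cover constant profits or perceptrons at constant density. It relies on the random objective, which singles out a set of $N^{1/2+o(1)}$ rows on which the sharp edge can be detected.

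## Appendix A. Details of the analysis of the relaxation

*Proof of Lemma 1.* Put $a=W\|\lambda\|_1-\theta$, $\delta_i=a+\lambda\cdot\xi^i$ and $\epsilon_i={\rm sign}(v_i-\theta)$. Then $r_i=v_i-\theta-\delta_i$. Considering the two signs separately gives

$$
D_b(\lambda)-U_0(b)=a\Big(\frac bW-\|x^0\|_1\Big)-\lambda\cdot u+hB,\qquad B=\sum_i\big(\epsilon_i\delta_i-|v_i-\theta|\big)_+ . \tag{A.1}
$$

*Upper bound.* Take $\lambda_\mu=\theta/(W|I_4|)$ on $I_4$ and zero elsewhere. Then $a=0$, $\lambda\cdot u\ge\theta y_4/W$ and $\|\lambda\|_2=\Theta(N^{-1/4}L^{-7/4})$.

Given $(v,u)$, each $\delta_i$ is Gaussian with mean $(\lambda\cdot u)x_i^0/\|x^0\|_2^2=O(L/\sqrt N)$ and variance at most $\sigma_W^2\|\lambda\|_2^2$. So w.o.p. $\max_i|\delta_i|\le L\|\lambda\|_2$. By (F2), $B=O(NL^2\|\lambda\|_2^2)=o(\kappa)$. Hence

$$
U_{\rm LP}(b)\le U_0(b)-\frac{\theta y_0}{W}+\Big(\frac{4\theta}{W}+o(1)\Big)\kappa. \tag{A.2}
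$$

*Lower bound.* A minimizer satisfies $b\|\lambda\|_1\le D_b(0)=O(N)$. Thus $|a|+\|\lambda\|_1\le c_1$ for a constant $c_1$. Let $\eta=N^{-1/4}L^{-1/2}$ and $P=\{i:|v_i-\theta|\le\eta\}$. Then

$$
B\ge\Gamma(a,\lambda)-\eta|P|,\qquad \Gamma(a,\lambda)=\sum_{i\in P}\big(\epsilon_i(a+\lambda\cdot\xi^i)\big)_+ ,
$$

and $\eta|P|=O(\sqrt N/L)=o(\kappa)$.

Condition on $v$ and regard $a$ as a free variable. By (F2), each sign occurs $\Theta(\eta N)$ times in $P$. Pairing opposite signs gives

$$
\mathbb E\,\Gamma(a,\lambda)\ge c_2\eta N\,\mathbb E|a+\lambda\cdot\xi^1|\ge c_3\eta N(|a|+\|\lambda\|_2).
$$

Consider the supremum of $|\Gamma-\mathbb E\Gamma|$ over $|a|+\|\lambda\|_1\le c_1$. By symmetrization and contraction, with independent random signs $\zeta_i$, its mean is at most

$$
4c_1\,\mathbb E\max\Big\{\Big|\sum_{i\in P}\zeta_i\Big|,\ \Big\|\sum_{i\in P}\zeta_i\xi^i\Big\|_\infty\Big\}=O(\sqrt{|P|L}).
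$$

The supremum is a $c_1\sqrt{|P|}$-Lipschitz function of $\xi$. So w.o.p. it is $O(L\sqrt{|P|})=o(\kappa)$.

Next, taking positive parts coordinatewise,

$$
\lambda\cdot u\le\frac{(\theta+|a|)y_0}{W}+\|\lambda\|_2\,\|(u-y_0)_+\|_2-\lambda\cdot(y_0-u)_+ .
$$

By (F3) and (F4), each of $y_0$, $|b/W-\|x^0\|_1|$ and $\|(u-y_0)_+\|_2$ is $o(\eta N)$. Substituting in (A.1), every minimizer satisfies

$$
D_b(\lambda)\ge U_0(b)-\frac{\theta y_0}{W}+\frac{c_3}{2}\eta N(|a|+\|\lambda\|_2)+\lambda\cdot(y_0-u)_+-o(\kappa).
$$

Comparison with (A.2) gives the value of $U_{\rm LP}(b)$, together with

$$
|a|+\|\lambda\|_2=O\Big(\frac{\kappa}{\eta N}\Big)=O(N^{-1/4}\log L),\qquad \lambda\cdot(y_0-u)_+\le\Big(\frac{4\theta}{W}+o(1)\Big)\kappa .
$$

Rows outside $I_8$ have $y_0-u_\mu>8\kappa$, so their mass is at most $\theta/(2W)+o(1)$. The total mass is $\theta/W+o(1)$, which proves the last claim. ∎

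*Proof of Lemma 2.* Put $y=b-W\|x\|_1$ and $d=x-x^0$. Averaging the constraints $y\ge\xi_\mu\cdot x$ gives, w.o.p.,

$$
y\ge-h\sum_i\Big|\frac1K\sum_\mu\xi_{\mu i}\Big|\ge-O(\sqrt NL).
$$

By (1) and Lemma 1, $\sum_i|v_i-\theta||d_i|=O(\sqrt NL)$. Split the items according to whether $|v_i-\theta|\le N^{-1/4}$. Then (F2) gives $\|d\|_1=O(N^{3/4}L)$. Hence $d/h$ is a convex combination of vectors $g\in\{0,\pm1\}^N$ with at most $n_0=\lceil N^{3/4}L^2\rceil$ nonzero entries.

By a union bound, w.o.p.

$$
f^{\mathsf T}\xi g=O\Big(\sqrt{jn_0(j+n_0)L}\Big)
$$

for all such $g$, all $j\ge1$, and all $f\in\{0,\pm1\}^K$ with $j$ nonzero entries. Call a row *exceptional* if $|\xi_\mu\cdot d|>\kappa$. If there are $j$ exceptional rows, taking $f$ to be their signs gives $j\kappa^2=O(n_0L(j+n_0))$. Since $n_0L=o(\kappa^2)$, it follows that $j=O(\sqrt NL^6)$.

By (F4), some row of $I_7$ is not exceptional. Its constraint gives $y\ge y_7-\kappa=y_8$. A non-exceptional row with $y-\xi_\mu\cdot x\le\kappa$ therefore has $u_\mu\ge y_{10}$. So the number of rows in question is at most $O(\sqrt NL^6)+|I_{10}|\le m$. ∎

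## Appendix B. The integrality gap

Let $n=\lceil mL^4\rceil$ and $k=n\lceil L\rceil$. We first show that $k$ signed Gaussian vectors can approximate a given target. The second moment calculation is of the kind used for Gaussian vector balancing [17]. Its amplification by concentration follows an idea of Frieze [18].

**Lemma 6.** *Let $G$ be an $m\times k$ standard Gaussian matrix, and fix $t\in\mathbb R^m$ with $0<\|t\|_2\le n/3$. Let $\zeta\in\{\pm1\}^k$ minimize $\|G\zeta-t\|_2$. Then w.o.p., uniformly in $t$,*

$$
\|G\zeta-t\|_\infty\le5L\sqrt n\,\Big(\frac{\|t\|_\infty}{\|t\|_2}+\frac L{\sqrt m}\Big).
$$

*Proof.* First take a block $G_1$ of $n$ columns. With $\zeta$ ranging over $\{\pm1\}^n$, put

$$
f=\min_\zeta\|G_1\zeta-t\|_2,\qquad Y=\sum_\zeta e^{-\|G_1\zeta-t\|_2^2/2}.
$$

Since $m\log(n+1)\le n/8$, Gaussian integration gives

$$
\mathbb EY=2^n(n+1)^{-m/2}e^{-\|t\|_2^2/(2n+2)}\ge2,\qquad
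\frac{\mathbb EY^2}{(\mathbb EY)^2}=\mathbb E\Big[(1-\rho^2)^{-m/2}\exp\Big(\frac{\|t\|_2^2}{n+1}\,\frac{\rho}{1+\rho}\Big)\Big].
$$

Here $\rho=\Sigma/(n+1)$, and $\Sigma$ is a sum of $n$ independent signs. We have $\rho/(1+\rho)\le\rho$. We also have $-\log(1-\rho^2)\le2\rho^2\log(n+1)$ for $|\rho|\le n/(n+1)$. By Cauchy–Schwarz, the ratio is therefore at most

$$
\big(\mathbb Ee^{\Sigma^2/(4n)}\big)^{1/2}\big(\mathbb Ee^{2\Sigma\|t\|_2^2/(n+1)^2}\big)^{1/2}\le2e^{\|t\|_2^4/n^3}.
$$

The event $Y\ge1$ implies $f\le\sqrt{2n}$. So the Paley–Zygmund inequality gives $\mathbb P(f\le\sqrt{2n})\ge\frac18e^{-\|t\|_2^4/n^3}$. Since $f$ is a $\sqrt n$-Lipschitz function of $G_1$, Gaussian concentration forces

$$
\mathbb Ef\le\frac{\sqrt2\,\|t\|_2^2}{n}+4\sqrt n\le\frac{\|t\|_2}2+4\sqrt n .
$$

By concentration again, w.o.p. $f\le\|t\|_2/2+2L\sqrt n\le n/3$.

Apply this to the $\lceil L\rceil$ independent blocks in turn, each time with the current residual as target. W.o.p. the final residual has norm at most $5L\sqrt n$, and hence so does the residual of the global minimizer.

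The minimizer is almost surely unique. The law of its residual is therefore invariant under orthogonal maps that fix $t$. So the component orthogonal to $t$ has a uniformly distributed direction, all of whose coordinates are at most $L/\sqrt m$ in absolute value w.o.p. Adding the component along $t$ gives the claim. ∎

*Proof of Lemma 3.* As in Dyer and Frieze [4], we solve the relaxation with a reduced capacity and fill the remaining room with items that it rejected. Take $b=CN-kW-L^5$. Let $\lambda$ be the minimizer of $D_b$ of least Euclidean norm, and put $a=W\|\lambda\|_1-\theta$ and $Z=\{i:r_i<0\}$.

*Conditioning.* For a set $Q$ of item types, let $\lambda^Q$ be the least-norm minimizer of the dual function formed from $Q$ alone. Near any point at which $r_i<0$ for all $i\notin Q$, this function coincides with $D_b$. For a convex function, being the least-norm minimizer is a local property. Hence $Z=Q^c$ holds exactly when $r_i(\lambda^Q)\ge0$ on $Q$ and $r_i(\lambda^Q)<0$ off $Q$. In that case $\lambda=\lambda^Q$.

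Condition on $Z$ and on the data of the item types outside $Z$. This determines $\lambda$. The pairs $(v_i,\xi^i)$ for $i\in Z$ are then independent, each with its original law conditioned on $r_i<0$.

Choose by a fixed rule an optimal vertex $x^*$ of the relaxation restricted to $Z^c$. Its value is $D_b(\lambda)$, so it is optimal for the full relaxation. The following properties depend only on the conditioned data and hold w.o.p.

- $|a|+\|\lambda\|_2=\tilde O(N^{-1/4})$, by Lemma 1.
- There is a set $J$ of exactly $m$ rows outside which $b-w_\mu\cdot x^*>\kappa$, by Lemma 2. In particular, $\lambda$ vanishes outside $J$.
- The fractional coordinates of $x^*$ can be rounded to give a packing $\bar x$ for which $f=w(\bar x-x^*)$ satisfies $\|f\|_\infty\le L^2\sqrt m\le\sqrt k$. This follows from Hoeffding's inequality, as there are at most $m$ such coordinates.
- $|Z|=\Theta(N)$. Indeed, (F1) gives $\sum_i(a+\lambda\cdot\xi^i)^2=o(N)$, so all but $o(N)$ of the types with $v_i<\theta-1$ lie in $Z$.

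Fix conditioned data with these properties, and fix $J$ and $\bar x$.

*A pool of items.* Let $\phi_V$ and $\phi$ be the original densities of $v_i$ and $\xi^i$. For $i\in Z$, the conditional density of $(r_i,\xi^i)$ on $r<0$ is at least $\phi_V(r+\theta+a+\lambda\cdot\xi)\,\phi(\xi)$. Put $\eta=kL/N$. On the region $-\eta\le r<0$, $|\lambda\cdot\xi|\le1$, this density is at least a constant times $\phi(\xi)$.

The conditional law is therefore a mixture with a component of weight $\Theta(\eta)$ in which $|r_i|\le\eta$ and $\xi^i$ is Gaussian conditioned on $|\lambda\cdot\xi^i|\le1$. The expected number of types drawn from this component is $\Theta(kL)$, so w.o.p. there are at least $2k$. Take the first $2k$. Since $\|\lambda\|_2=\tilde O(N^{-1/4})$, their columns $\xi^i$ are within total variation distance $N^{-\omega(1)}$ of independent unconditioned Gaussians.

*Filling the knapsack.* Group these types into $k$ pairs. Obtain $x$ from $\bar x$ by adding one item from each pair, as specified by $\zeta\in\{\pm1\}^k$. The total weights increase by $kW\mathbf 1+g+G\zeta$. Here $g$ is the sum of the averages of the paired columns $\xi^i$, and the columns of $G$ are their half-differences. The entries of $g$ and $G$ are independent centered Gaussians of variances $k\sigma_W^2/2$ and $\sigma_W^2/2$. Thus

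$$
s_\mu(x)=(b-w_\mu\cdot x^*)+L^5-(f+g+G\zeta)_\mu .
$$

Let $t=-(f+g)_J$. W.o.p., $\|t\|_2=\Theta(\sqrt{km})=o(n)$ and $\|t\|_\infty=O(L\sqrt k)$. After rescaling by $\sigma_W/\sqrt2$, Lemma 6 applied to the rows in $J$ gives $\zeta$ with

$$
\max_{\mu\in J}|(f+g+G\zeta)_\mu|=O\big(L^2\sqrt{n/m}\big)=O(L^4).
$$

This $\zeta$ is independent of the rows of $g$ and $G$ outside $J$. On those rows, w.o.p. $|(f+g+G\zeta)_\mu|=O(L\sqrt k)=o(\kappa)$. Hence $x$ is feasible, and $s_\mu(x)\le2L^5$ whenever $\lambda_\mu>0$.

Finally, apply (2) with capacity $CN$. By complementary slackness, the rounding changed only coordinates with $r_i=0$. So only the $k$ added items contribute to the second sum, and

$$
U_{\rm LP}(CN)-v\cdot x\le D_{CN}(\lambda)-v\cdot x\le2L^5\|\lambda\|_1+k\eta=O(L^{31}).\qquad∎
$$

## References

[1] Y. Nakamura, T. Takahashi and Y. Kabashima. Statistical mechanics analysis of generalized multi-dimensional knapsack problems. arXiv:2201.06807.

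[2] E. Korutcheva, M. Opper and B. López. Statistical mechanics of the knapsack problem. *J. Phys. A* 27, L645, 1994.

[3] J. Inoue. Statistical mechanics of the multi-constraint continuous knapsack problem. *J. Phys. A* 30, 1047, 1997.

[4] M. E. Dyer and A. M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Math. Oper. Res.* 14, 162, 1989.

[5] S. Borst, D. Dadush, S. Huiberts and S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.

[6] S. Borst, D. Dadush and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863.

[7] S. S. Dey, Y. Dubey and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.

[8] N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517.

[9] A. Del Pia. 0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems. arXiv:2610.10911.

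[10] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[11] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 855, 2006.

[12] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[13] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7, 365, 1987.

[14] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56(6), 34, 2009.

[15] C. Peikert, O. Regev and N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. *Proc. STOC*, 2017.

[16] S. Goldwasser, Y. T. Kalai, C. Peikert and V. Vaikuntanathan. Robustness of the learning with errors assumption. *Proc. Innovations in Computer Science*, 2010.

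[17] P. Turner, R. Meka and P. Rigollet. Balancing Gaussian vectors in high dimension. *Proc. COLT*, 2020.

[18] A. M. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 171, 1990.
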